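# Generic determination of the log density smoothing spline ANOVA model by a few overlapping marginals

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A density on $[0,1]^d$ in the log density smoothing spline ANOVA model of order $r$ is known to be determined by all its $r$ dimensional marginals. We ask whether it can be determined by marginals in which some groups of $r$ variables never occur together. Let $2\le r<d$, and take marginals that together involve every variable and have at least $r-1$ variables in common. We show that if none of them has dimension above $r$, no member of the model is determined. If one of them does, a generic member is determined within the whole model. Here generic means both prevalent and Baire generic in the Sobolev norm of the model. Thus $d-r$ marginals can generically replace $\binom dr$. For example, a generic order two density of four variables is determined by its 123 and 14 marginals. On a prevalent set the determination is Hölder stable against competitors of bounded norm, which gives a polynomial rate of estimation from separate samples. For $r=2$ determination is also Baire generic among infinitely differentiable log densities.

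## 1. INTRODUCTION

Suppose that we wish to learn the density $p$ of $X=(X_1,\dots,X_d)$, but each available sample records only some of the variables. The data then inform us only about the marginal densities $p_G$, with $G$ in some collection $\mathcal G$ of subsets of $\{1,\dots,d\}$. When the samples share a few common variables, this is the statistical matching problem. See Rässler (2002) and D'Orazio, Di Zio & Scanu (2006).

Without a model, the association between variables that are never recorded together is not identified. The usual remedy is to assume that they are conditionally independent given the common variables. Kim, Berg & Park (2016) and Wu & Mao (2025) use a different conditional independence, of instrumental variable type. Ahfock, Pyne & McLachlan (2021) and Ibrahim & Fu (2021) use low rank structure in finite dimensional models, and Vinci, Dasarathy & Allen (2019) study the recovery of sparse Gaussian graphs.

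The log density smoothing spline ANOVA (SS-ANOVA) model of order $r\ge2$ assumes no conditional independence, low rank or sparsity. It requires only that $\eta=\log p$ be a sum of smooth functions of at most $r$ variables each (Wahba, 1990; Gu, 2002). Lin & Jeon (2004) proved that the $r$ dimensional marginals determine the density in this model, and in no larger ANOVA model. Their result uses one marginal for each interaction, which suggests that an interaction is lost unless its variables are recorded together. This is indeed so for the normal distribution, an order two model in which $p_{123}$ and $p_{124}$ leave the partial correlation of $X_3$ and $X_4$ free.

There is a reason to doubt that the normal case is typical. Integrating $x_4$ out of an order two density usually creates a three way interaction in $p_{123}$, and this interaction depends on $\eta_{24}$ and $\eta_{34}$. We show that, together with $p_{14}$, it generically determines them. For general $r$, let $B$ be a set of $r-1$ variables. It is generically enough to observe $B$ with each other variable, and to observe $B$ with one pair of other variables. Genericity is required of the true density only, and the competing density may be any member of the model.

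The proof reads conditional expectations off the singularities of the observed marginals, somewhat as in regression kink designs (Card et al., 2015). The difficulty is that the competitor is free to have singularities of its own in the same places. The use of prevalence in nonparametric identification follows Andrews (2017).

Section 2 describes the model and a prevalent class of log densities. Section 3 contains the main results, and Section 4 discusses their limits.

## 2. SS-ANOVA MODELS AND ROUGH LOG DENSITIES

Fix $m\ge1$. Let $H$ be the tensor product of $d$ copies of the $m$-th order Sobolev space on $[0,1]$, with the equivalent norm
$$\|f\|^2=\sum_{\alpha\in\{0,\dots,m\}^d}\|\partial^\alpha f\|_2^2 .$$
Write $H_S$ for the same space in the variables $x_S$, and $f_G$ for the integral of $f$ over the variables outside $G$. Let $A_j$ integrate out $x_j$, and put
$$\Pi_r=\sum_{|U|\le r}\ \prod_{j\in U}(1-A_j)\prod_{j\notin U}A_j .$$
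The model space $\mathcal F_r=\Pi_rH$ consists of the sums of members of $H$ that depend on at most $r$ variables each. Members of $\mathcal F_1$ are called additive. We do not require $e^\eta$ to integrate to one, since adding a constant to $\eta$ affects none of the properties studied below.

For $0<\rho\le1$, a univariate function satisfies
$$\sup|g|^2\le 2\rho^{-1/2}\big(\|g\|_2^2+\rho\|g'\|_2^2\big).\tag{2.1}$$
Let $T(\alpha)=\{j:\alpha_j=m\}$. Applying (2.1) in each variable outside $T(\alpha)$ gives functions $K_\alpha$ with
$$|\partial^\alpha f(x)|\le K_\alpha(x_{T(\alpha)}),\qquad \|K_\alpha\|_2\le C\|f\|.\tag{2.2}$$
It follows that $\|fg\|\le C\|f\|\|g\|$, so $f\mapsto e^f$ is a smooth map of $H$. Also, $x_S\mapsto f(x_S,\cdot)\in H_{S^c}$ is Hölder with exponent $1/2$ and constant $C\|f\|$. In particular, closed balls of $\mathcal F_r$ are compact in the supremum norm.

LEMMA 2.1. *Let $r\ge1$, and let $p\in H$ satisfy $p\ge c>0$. Then $h\mapsto\Pi_r(ph)$ is an isomorphism of $\mathcal F_r$. Its inverse is bounded in terms of $c$, $\|p\|$, $m$ and $d$.*

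*Proof.* Use the inner product $(f,g)_\rho=\sum_\alpha\rho^{|\alpha|}\int\partial^\alpha f\,\partial^\alpha g$, for which $\Pi_r$ is an orthogonal projection. In the Leibniz expansion of $(ph,h)_\rho$, the terms with no derivative on $p$ sum to at least $c\|h\|_\rho^2$. The other terms are multiples of
$$\rho^{|\alpha|}\int\partial^\beta p\ \partial^{\alpha-\beta}h\ \partial^\alpha h,\qquad 0\ne\beta\le\alpha .$$
The index $\alpha-\beta$ vanishes on $T(\beta)$. Apply (2.2) to $\partial^\beta p$, and (2.1) to $\partial^{\alpha-\beta}h$ in the variables $T(\beta)$. This bounds the term by
$$C\|p\|\rho^{|\beta|/2-|T(\beta)|/4}\|h\|_\rho^2\le C\|p\|\rho^{1/4}\|h\|_\rho^2 .$$
For small $\rho$ we get $(\Pi_r(ph),h)_\rho\ge c\|h\|_\rho^2/2$ on $\mathcal F_r$, and the Lax–Milgram theorem applies. $\square$

Given a nonempty proper set $B$ of indices, write $x=(t,y)$ with $t=x_B$, and put $D=\prod_{i\in B}\partial_i^m$. For an interval $J$ define the slab
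$$S_J=\Big\{t\in[0,1]^B:\ \sum_{i\in B}t_i\in J\Big\}.$$
Call a function $R(t)$ *tame* if $\int_{S_J}|R|\le C|J|$ for all intervals $J$. When $|B|=1$ this just means that $R$ is bounded.

LEMMA 2.2. *For $f\in H$, the function $\sup_y|De^f-e^fDf|$ is tame, with a constant bounded in terms of $\|f\|$, $m$ and $d$.*

*Proof.* The difference is a finite sum of terms $e^f\partial^{\alpha_1}f\cdots\partial^{\alpha_k}f$, where $k\ge2$ and the nonzero indices $\alpha_a$ add up to the index of $D$. The sets $T(\alpha_a)$ are disjoint. Neither $T(\alpha_1)$ nor $T(\alpha_2)\cup\dots\cup T(\alpha_k)$ is all of $B$.

By (2.2) the term is therefore at most $CK(t)K'(t)\le C(K^2+K'^2)$, where $K,K'\in L^2$ and each of them omits some variable of $B$. Integrate over $S_J$, taking the omitted variable first. It ranges over an interval of length at most $|J|$, which proves the lemma. $\square$

Put $\kappa=2m+20$. We say that $\eta$ is *rough in $B$* if the following holds for all large integers $n$. For each $l\notin B$ and all integers $0\le\nu\le n$ and $0\le a<n|B|$, there is an interval $J\subset[a/n,(a+1)/n]$ of length $n^{-\kappa}$ such that
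$$\int_{S_J}\sup_y\big|n^{-6}D\eta(t,y)-\cos(\pi\nu y_l)\big|\,dt<\frac{|J|}{n}.\tag{2.3}$$
Informally, $D\eta$ has thin spikes everywhere, pointing in all additive directions.

A Borel subset of a Banach space is *prevalent* if there is a compactly supported random element $\xi$ such that, for every $\eta$, the point $\eta+\xi$ lies in the set with probability one. Prevalent sets are dense, and finite intersections of prevalent sets are prevalent (Hunt, Sauer & Yorke, 1992).

LEMMA 2.3. *If $1\le|B|\le r-1$, the functions that are rough in $B$ are prevalent in $\mathcal F_r$.*

*Proof.* For each $\tau=(n,l,\nu,a)$, the existence of an interval satisfying (2.3) is an open condition on $\eta$. Hence the set is Borel.

For $n\ge2$, choose the intervals $J_\tau$ independently and uniformly among the subintervals of $[a/n,(a+1)/n]$ of length $n^{-\kappa}$. Let $W_\tau$ be the $m|B|$-fold integral, from zero, of the indicator of $J_\tau$. Put
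$$\xi_\tau=n^6\,W_\tau\Big(\sum_{i\in B}t_i\Big)\cos(\pi\nu y_l)\in\mathcal F_r .$$
Then $\|\xi_\tau\|\le Cn^{6+m-\kappa/2}=Cn^{-4}$, and there are $O(n^2)$ indices $\tau$ for each $n$. So $\xi=\sum_\tau\xi_\tau$ is a continuous function of the positions of the intervals, and its law has compact support.

Fix $\eta\in\mathcal F_r$, and let $g_\tau(t)=\sup_y|D(\eta+\xi-\xi_\tau)|$. This function is independent of $J_\tau$, and $\int g_\tau\le C$. A given $t$ lies in $S_{J_\tau}$ with probability at most $2n|J_\tau|$, so
$$E\int_{S_{J_\tau}}g_\tau\le Cn|J_\tau| .$$
The interval $J_\tau$ fails (2.3) for $\eta+\xi$ only if this integral is at least $n^5|J_\tau|$. That event has probability at most $Cn^{-4}$, and the Borel–Cantelli lemma completes the proof. $\square$

## 3. DETERMINATION OF THE LOG DENSITY SS-ANOVA MODEL BY FEW MARGINALS

From now on $2\le r<d$. A set of indices is *observed* if it is contained in a member of $\mathcal G$. We say that $\eta\in\mathcal F_r$ is *determined by $\mathcal G$* if no other $\zeta\in\mathcal F_r$ has $(e^\zeta)_G=(e^\eta)_G$ for all $G\in\mathcal G$.

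THEOREM 3.1. *Let $|B|=r-1$, and let $\eta\in\mathcal F_r$ be rough in $B$. Assume one of the following.*

*(a) For some $i\notin B$, every set $B\cup\{i,l\}$ is observed, and $\eta$ is rough in $\{i\}$.*

*(b) Every set $B\cup\{l\}$ is observed. For some distinct $j,k\notin B$, the set $B\cup\{j,k\}$ is observed, and $\eta$ is rough in $\{j\}$ and in $\{k\}$.*

*Then $\eta$ is determined by $\mathcal G$. Moreover, there is $\gamma=\gamma(m,d)>0$ such that, for every $N$ and every $\zeta\in\mathcal F_r$ with $\|\zeta\|\le N$,*
$$\sup|e^\eta-e^\zeta|\le C(\eta,N,m,d)\,\max_{G\in\mathcal G}\big\|(e^\eta)_G-(e^\zeta)_G\big\|_1^{\gamma}.$$

We remark that in case (a) the hypotheses survive adding to $\eta$ any member of $\mathcal F_r$ that depends only on the variables outside $B\cup\{i\}$. Take $r=2$ and $d=4$. If $\eta$ is rough in $\{1\}$ and in $\{2\}$, then $p_{123}$ and $p_{124}$ determine $\eta_{34}$, whatever it is. Within the model they therefore decide whether $X_3$ and $X_4$ are conditionally independent given $X_1$ and $X_2$.

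The proof needs some conventions and five lemmas. Put $p=e^\eta$, $q=e^\zeta$ and $\varepsilon=\max_{G\in\mathcal G}\|p_G-q_G\|_1$.

* Constants $C$ depend only on $\eta,N,m,d$, and exponents $\gamma>0$ only on $m,d$. Both may change from line to line.
* We write $a\approx b$ if $|a-b|\le C\varepsilon^\gamma$, uniformly in all free variables. For determination alone, one may take $\varepsilon=0$ and read $\approx$ as equality.
* A *test function* is a function whose Sobolev norm $\|\cdot\|$ is at most $C$. Sections, marginals and products of test functions are test functions.
* *Hölder* means bounded by $C$ and Hölder with exponent $1/2$ and constant $C$.
* A set $G$ is *matched* if $p_G\approx q_G$.

LEMMA 3.1. *Let $f$ be a test function. If $\int f\prod_lg_l(x_l)\approx0$ for all univariate test functions $g_l$, then $f\approx0$. In particular this holds if $\|f\|_1\approx0$, so observed sets are matched.*

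*Proof.* Use smooth probability densities $g_l$ supported within $\lambda$ of the coordinates of a given point. Their norms are at most $C\lambda^{-m-1}$. By homogeneity, $|f|\le C\lambda^{1/2}+C\lambda^{-(m+1)d}\varepsilon^\gamma$. Now optimize over $\lambda\in(0,1]$. $\square$

The next lemma is the only place where (2.3) is used.

LEMMA 3.2. *Let $\eta$ be rough in a set $B$. Let $\Lambda_t$ be linear functionals on the continuous functions of $y$, Hölder in $t$ for the dual norm. Suppose that*
$$\Lambda_t\{D\eta(t,\cdot)\}=R(t)+\sum_a\int\phi_a(t,y)\,Df_a(t,y)\,dy .$$
*Here $R$ is tame, the sum has at most $d+1$ terms, each map $t\mapsto\phi_a(t,\cdot)\in L^2$ is Hölder, and each $f_a$ is a test function with $f_a\approx0$. Then $\Lambda_t(u)\approx0$ for all additive test functions $u(y)$.*

*Proof.* Put $\chi(t)=\Lambda_t\{\cos(\pi\nu y_l)\}$. This is Hölder, uniformly in $\nu$ and $l$. For an interval $J$ let $\psi=1_{S_J}\chi\phi_a$. Cut $\psi$ off near the boundary of $[0,1]^B$ and mollify it in $t$ at scale $\lambda$. The result $\psi_\lambda$ satisfies $\|\psi-\psi_\lambda\|_2\le C\lambda^{1/2}$ and $\|D\psi_\lambda\|_2\le C\lambda^{-md}$. Integration by parts gives
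$$\Big|\int\psi\,Df_a\Big|\le C\lambda^{1/2}+C\lambda^{-md}\sup|f_a| .$$
Optimizing over $\lambda$, we find $\delta=C\varepsilon^\gamma$ such that, for all $J$,
$$\Big|\int_{S_J}\chi\,\Lambda_t(D\eta)\,dt\Big|\le C|J|+\delta .$$
Let $n$ be large, with $\nu\le n$ and $\delta\le n^{-\kappa}$. For the intervals in (2.3) we obtain
$$\int_{S_J}\chi^2\le C|J|/n+n^{-6}(C|J|+\delta)\le C|J|/n .$$

Let $V\subset[0,1]^B$ be any cube of side $b=n^{-1/d}$. One of these intervals lies within $1/n$ of the sum of the coordinates of the centre of $V$. For this interval, $S_J\cap V$ has volume at least $b^{|B|-1}|J|/C$. Hence $\chi^2\le C/(nb^{|B|-1})\le Cb$ at some point of $V$. Since $\chi$ is Hölder and $V$ is arbitrary, $\sup|\chi|\le Cn^{-1/(2d)}$.

The cosine coefficients of a univariate test function satisfy $\sum(1+\nu^2)c_\nu^2\le C$. Thus $\sum|c_\nu|\le C$ and $\sum_{\nu>n}|c_\nu|\le Cn^{-1/2}$, and so $|\Lambda_t(u)|\le Cn^{-1/(2d)}$.

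If $\delta=0$, let $n\to\infty$. Otherwise take $n=\lfloor\delta^{-1/\kappa}\rfloor$. If this $n$ is too small for the argument above, then $\varepsilon\ge1/C$ and the conclusion is trivial. $\square$

Split the variables as $x=(s,z)$. Let $E_s$, $\operatorname{cov}_s$ and $\operatorname{cum}_s$ denote the mean, covariance and third joint cumulant under the density of $z$ proportional to $p(s,z)$. Roughness lets us pass from an identity between such moments to an identity of the next order.

LEMMA 3.3. *Let $\eta$ be rough in $\{i\}$, and let $s=(x_i,s')$. Let $f(x_i)$ be a term of the form $E_su$ or $\operatorname{cov}_s(u,v)$, or a difference of two such terms. In each term $s'$ is fixed and $u,v$ are test functions of $z$. Suppose that $f\approx c$, where $c$ does not depend on $x_i$.*

*Then, for every additive test function $h(z)$, replacing $E_su$ by $\operatorname{cov}_s(u,h)$ and $\operatorname{cov}_s(u,v)$ by $\operatorname{cum}_s(u,v,h)$ turns $f$ into an expression that is $\approx0$.*

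*Proof.* For a continuous function $w$ of all variables but $x_i$, let $\Lambda_{x_i}(w)$ be the new expression with $w(s',\cdot)$ in place of $h$. These functionals are Hölder in $x_i$, and $f'=\Lambda_{x_i}(\partial_i\eta)$.

Differentiating further gives $f^{(m)}=\Lambda_{x_i}(\partial_i^m\eta)+R$. Here $R$ is a polynomial in conditional moments of $u$, $v$ and the derivatives $\partial_i^k\eta$ with $k<m$, so it is bounded by (2.2). Apply Lemma 3.2 with the set $\{i\}$, with $\phi_1=1$ and with $f_1=f-c$. $\square$

LEMMA 3.4. *Let $u(z)$ be an additive test function. Suppose that $\operatorname{cum}_s(u,g,g')\approx0$ whenever $g$ and $g'$ are test functions of the same single coordinate of $z$. Then $u\approx E_su$.*

*Proof.* Put $v_l(z_l)=E_s(u\mid z_l)-E_su$ and $g=z_l-E_sz_l$. Both are test functions, and
$$\operatorname{var}_s(v_lg)=\operatorname{cum}_s(u,g,v_lg)\approx0 .$$
By Lemma 3.1, $v_lg\approx E_s(v_lg)$. Since $g$ has a zero in $[0,1]$, it follows that $v_lg\approx0$. For every $\lambda>0$ we have $\int v_l^2\le C\lambda+\lambda^{-2}\sup|v_lg|^2$, so $\int v_l^2\approx0$.

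Writing $u=\sum_lu_l(z_l)$, we get $\operatorname{var}_su=\sum_lE_s(v_lu_l)\approx0$. Lemma 3.1 finishes the proof. $\square$

Now let $|B|=r-1$ and $x=(t,y)$. For fixed $t$, put $\langle u,v\rangle_p=\int uv\,p(t,y)\,dy$, and define $\langle u,v\rangle_q$ likewise. Let $P_t$ and $Q_t$ be the corresponding orthogonal projections onto the additive functions of $y$. Apply Lemma 2.1 with order one in the variables $y$. It shows that, for a test function $w(y)$, both $P_tw$ and $Q_tw$ are test functions and are Hölder in $t$.

For additive $v$ define $Lv=P_t\{v(q-p)/p\}$, suppressing $t$. Then
$$\langle Lv,w\rangle_p=\langle v,w\rangle_q-\langle v,w\rangle_p\qquad\text{for additive } w.\tag{3.1}$$
The key step is that (3.1) extends to functions of any matched set containing $B$.

LEMMA 3.5. *Let $\eta$ be rough in $B$, and let every set $B\cup\{l\}$ be matched. Let $G\supset B$ be matched, and let $w$ be a test function of $x_{G\setminus B}$. Then, for all additive test functions $v(y)$,*
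$$\langle Lv,w\rangle_p\approx\langle v,w\rangle_q-\langle v,w\rangle_p .$$

*Proof.* Write $Q_tw=\sum_la_l(t,y_l)$, with components that are Hölder in $t$. Then
$$\int(w-Q_tw)\,D(p-q)\,dy=\int w\,D(p_G-q_G)\,dy-\sum_l\int a_l\,D(p_{B\cup\{l\}}-q_{B\cup\{l\}})\,dy .$$
By Lemma 2.2, the left side differs by a tame function from
$$\langle w-Q_tw,D\eta\rangle_p-\langle w-Q_tw,D\zeta\rangle_q .$$

A component of $\zeta$ that is not annihilated by $D$ involves all $r-1$ variables of $B$, and hence at most one other. Therefore $D\zeta(t,\cdot)$ is additive, and the second inner product is exactly zero. This removes the singularities of the competitor, wherever they are.

Lemma 3.2 now applies to $\Lambda_t(u)=\langle w-Q_tw,u\rangle_p$. Its conclusion is uniform in $t$ and $u$, so we may take $u=P_tw-Q_tw$. For this choice $\Lambda_t(u)=\langle u,u\rangle_p$, and so $P_tw\approx Q_tw$. Finally,
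$$\langle Lv,w\rangle_p=\langle v,P_tw\rangle_q-\langle v,P_tw\rangle_p\approx\langle v,Q_tw\rangle_q-\langle v,P_tw\rangle_p=\langle v,w\rangle_q-\langle v,w\rangle_p .\qquad\square$$

*Proof of Theorem 3.1.* We must show that $\{1,\dots,d\}$ is matched. If $d=r+1$ it is observed, so let $d\ge r+2$. We prove three assertions.

(i) In case (b), every set $B\cup\{j,l\}$ is matched.

(ii) If $i\notin B$, every set $B\cup\{i,l\}$ is matched, and $\eta$ is rough in $\{i\}$, then every set $B\cup\{l,l'\}$ is matched.

(iii) If every set $B\cup\{l,l'\}$ is matched, then so is $\{1,\dots,d\}$.

Case (a) follows from (ii) and (iii). Case (b) follows from all three, with $i=j$. Below $t$ is fixed, and all estimates are uniform in $t$.

To prove (i), write $y=(x_j,x_k,z)$ and $s=(t,x_j,x_k)$. Let $g(x_j)$ be a test function, and put
$$u=Lg=u_j(x_j)+u_k(x_k)+u_0(z).$$
The set $B\cup\{j,k\}$ is matched. So for every test function $w(x_j,x_k)$, Lemma 3.5 gives $\langle u,w\rangle_p\approx\langle g,w\rangle_q-\langle g,w\rangle_p\approx0$. By Lemma 3.1, $E_su\approx0$. Therefore
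$$E_{t,x_j,x_k}u_0-E_{t,x_j,0}\,u_0\approx u_k(0)-u_k(x_k).$$
The right side does not depend on $x_j$. Lemma 3.3 in the variable $x_j$ gives, for additive test functions $h(z)$,
$$\operatorname{cov}_{t,x_j,x_k}(u_0,h)\approx\operatorname{cov}_{t,x_j,0}(u_0,h).$$
Now the right side does not depend on $x_k$. Lemma 3.3 in the variable $x_k$ gives $\operatorname{cum}_s(u_0,h,h')\approx0$ for all additive test functions $h,h'$.

By Lemma 3.4, $u_0\approx E_su_0$, and hence $u\approx E_su\approx0$. By (3.1), $\langle g,w\rangle_q\approx\langle g,w\rangle_p$ for every test function $w(y_l)$. Lemma 3.1 now gives (i).

For (ii), write $y=(x_i,z)$ and $s=(t,x_i)$. Let $v$ and $g$ be additive test functions of $z$. Apply Lemma 3.5 with $w$ equal to a component of $g$ times a test function of $x_i$. Lemma 3.1 in the variable $x_i$ then yields
$$\int(Lv)\,g\,p\,dz\approx\int vg\,(q-p)\,dz .$$
For $g=1$ the right side is $\approx0$, so $E_sLv\approx0$. It follows that
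$$\operatorname{cov}_s(Lv,g)\approx\int vg\,(q-p)\,dz\Big/\int p\,dz .\tag{3.2}$$
The right side is symmetric in $v$ and $g$, and it is $\approx0$ when both depend on the same single coordinate. Hence, for test functions $g,g'$ of the same coordinate of $z$,
$$\operatorname{cov}_s(Lv,g)-\operatorname{cov}_s(Lg,v)\approx0,\qquad\operatorname{cov}_s(Lg,g')\approx0 .$$

The $x_i$ components of $Lv$ and $Lg$ do not affect these covariances, and their other components do not depend on $x_i$. So Lemma 3.3 applies in the variable $x_i$. Taking $h=g'$ in the first relation and $h=v$ in the second, we get
$$\operatorname{cum}_s(Lv,g,g')\approx\operatorname{cum}_s(Lg,v,g')=\operatorname{cum}_s(Lg,g',v)\approx0 .$$
(Moving an operator between the arguments of a symmetric trilinear form is the device behind the centre of a form in Harrison (1975).) By Lemma 3.4, $Lv\approx E_sLv\approx0$. Now (3.2) and Lemma 3.1 show that every set $B\cup\{i,l,l'\}$ is matched, which proves (ii).

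For (iii), let $v(y)$ be an additive test function. The product $v\,Lv$ is a sum of functions of at most two coordinates of $y$. Thus (3.1) gives $\langle Lv,Lv\rangle_p\approx0$. If $G\supset B$ is matched, Lemma 3.5 then gives $\langle v,w\rangle_q\approx\langle v,w\rangle_p$ for all test functions $w(x_{G\setminus B})$. By Lemma 3.1, every set $G\cup\{l\}$ is matched. After at most $d$ such steps we reach $\{1,\dots,d\}$. $\square$

Case (b) uses only one marginal of dimension $r+1$. The next theorem shows that it cannot be dropped. The theorem resembles Theorem 3.2 of Lin & Jeon (2004), but its competitor stays inside $\mathcal F_r$. For one dimensional marginals, the inverse function theorem was used in this way by Carlier & Laborde (2020).

THEOREM 3.2. *Suppose that every member of $\mathcal G$ has at most $r$ elements, and that some set $U$ with $r$ elements is not in $\mathcal G$. Then no $\eta\in\mathcal F_r$ is determined by $\mathcal G$.*

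*Proof.* By Lemma 2.1, the smooth map $\zeta\mapsto\Pi_re^\zeta$ of $\mathcal F_r$ has an invertible derivative at $\eta$. For small $\delta\ne0$ there is therefore $\zeta\in\mathcal F_r$ with
$$\Pi_re^\zeta=\Pi_re^\eta+\delta\prod_{j\in U}\cos(\pi x_j),$$
and clearly $\zeta\neq\eta$. The operator $\Pi_r$ preserves marginals of dimension at most $r$. The product of cosines has zero marginal on every set that does not contain $U$. So $e^\zeta$ and $e^\eta$ have the same marginals on $\mathcal G$. $\square$

Together the two theorems give a dichotomy. For $r=2$ it covers every matching problem with at least one common variable.

COROLLARY 3.1. *Suppose that the members of $\mathcal G$ cover $\{1,\dots,d\}$ and have at least $r-1$ elements in common. If some member has more than $r$ elements, the functions determined by $\mathcal G$ form a prevalent, dense $G_\delta$ subset of $\mathcal F_r$. Otherwise no function is determined by $\mathcal G$.*

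*Proof.* Let $B$ consist of $r-1$ common elements. In the second case, any $r$ element set that omits a point of $B$ is missing from $\mathcal G$, and Theorem 3.2 applies.

In the first case, Theorem 3.1(b) and Lemma 2.3 show that the determined functions include a prevalent set. For an integer $N\ge1$, let $Z_N$ be the set of $\eta\in\mathcal F_r$ that share their marginals on $\mathcal G$ with some $\zeta\in\mathcal F_r$ satisfying $\|\zeta\|\le N$ and $\sup|\zeta-\eta|\ge1/N$. By the compactness of balls, $Z_N$ is closed in $\mathcal F_r$ under uniform convergence. The determined functions form the complement of $\bigcup_NZ_N$, which is a $G_\delta$ set. $\square$

COROLLARY 3.2. *Let $p=e^\eta$ be a density satisfying the hypotheses of Theorem 3.1, with a known bound $\|\eta\|\le N$. Given $n$ independent observations from each $p_G$, $G\in\mathcal G$, there is an estimator $\hat p$ with $\sup|\hat p-p|=O_P(n^{-\gamma/(2d+2)})$.*

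*Proof.* Let $\tilde p_G$ be the histogram with bins of side $b\asymp n^{-1/(d+1)}$. Its expected $L^1$ error is at most $Cb^{1/2}+(nb^d)^{-1/2}=O(n^{-1/(2d+2)})$. Let $\hat\zeta$ minimize $\max_G\|(e^\zeta)_G-\tilde p_G\|_1$ over the log densities $\zeta\in\mathcal F_r$ with $\|\zeta\|\le N$, and put $\hat p=e^{\hat\zeta}$. Then $\max_G\|\hat p_G-p_G\|_1\le2\max_G\|\tilde p_G-p_G\|_1$, and Theorem 3.1 applies. $\square$

Rough functions have limited smoothness. For the order two model, determination does not depend on this.

THEOREM 3.3. *Let $r=2$. Suppose that the members of $\mathcal G$ cover $\{1,\dots,d\}$ and have a common element, and that one of them has at least three elements. Then the infinitely differentiable functions determined by $\mathcal G$ form a dense $G_\delta$ subset of $\mathcal F_2\cap C^\infty([0,1]^d)$ in the $C^\infty$ topology.*

*Proof.* Let $B$ consist of one common element. Fix $m'>m$, and let $\mathcal F_2'$ be the model space with Sobolev order $m'$. Let $\eta\in\mathcal F_2'$ be rough in every singleton, with $m'$ in place of $m$. We claim that $\eta$ is determined within the larger space $\mathcal F_2$.

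Suppose that $\zeta\in\mathcal F_2$ has the same marginals on $\mathcal G$. Let $\Pi_1$ act on the variables $y$, and put $\Gamma(f)h=\Pi_1(e^fh)$ for additive $h\in H_{B^c}$. By Lemma 2.1, $f\mapsto\Gamma(f)^{-1}$ is a smooth map on $H_{B^c}$. Differentiating $\Pi_1q=\Pi_1p$ in $t$ gives
$$\partial_t\zeta(t,\cdot)=\Gamma\{\zeta(t,\cdot)\}^{-1}\Pi_1\partial_tp(t,\cdot).$$
By induction, $t\mapsto\zeta(t,\cdot)\in H_{B^c}$ has $m'$ square integrable derivatives. So the conclusion of Lemma 2.2 holds for $\zeta$ with $D=\partial_t^{m'}$.

Now run the proof of Theorem 3.1(b) with $\varepsilon=0$, using $m'$ in the operators $D$ and $m$ in the norm of test functions. The functions $f_a$ in Lemma 3.2 vanish identically. Derivatives of $\zeta$ of order above $m$ occur only in Lemma 3.5, where they are taken in $t$ and have just been supplied. This proves the claim.

By Lemma 2.3 such $\eta$ are dense in $\mathcal F_2'$. Hence each $\mathcal F_2'\setminus Z_N$ is open and dense in $\mathcal F_2'$, and its infinitely differentiable members are dense as well. The norms of order $m'>m$ generate the $C^\infty$ topology. Thus each $Z_N$ meets $\mathcal F_2\cap C^\infty$ in a closed nowhere dense set, and Baire's theorem completes the proof. $\square$

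## 4. DISCUSSIONS

The number of marginals needed changes abruptly with their dimension. If only marginals of dimension at most $r$ are allowed, Theorem 3.2 shows that all $\binom dr$ of dimension $r$ are required, for every density. If dimension $r+1$ is allowed, $d-r$ marginals suffice generically. For fixed $r$ this has the right order in $d$. Indeed, a variable that is never observed can be transformed by a smooth increasing diffeomorphism of $[0,1]$ without leaving the model, so at least $d/(r+1)$ marginals are needed.

Some exceptional set is unavoidable. If an $r$ element set $U$ is unobserved, the densities $1+\delta\prod_{j\in U}\cos(\pi x_j)$, $|\delta|<1$, all belong to the model and all have uniform observed marginals. Accordingly, the constant in Theorem 3.1 depends on $\eta$. The exponent $\gamma$ from our proof is very small, so Corollary 3.2 establishes a polynomial rate rather than a practical method. The conclusions also depend on the order $r$ model being correct.

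Two questions are left open. We have not classified the collections that contain a marginal of dimension above $r$ but fit neither design of Theorem 3.1; the 123, 34, 45 marginals in the order two model are an example. We also do not know whether Theorem 3.3 extends to $r\ge3$.
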